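\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Torsion-Weighted Manifold Function Encoder: Uniform Rates for the Poisson Equation on All Open Subsets of a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a finite-dimensional encoding of the Dirichlet problem $-\nabla\cdot(k\nabla u)=f$ whose accuracy is uniform over all open subsets of $(0,1)^d$, $d\ge2$. The scalar coefficient $k$ is Lipschitz and uniformly positive, and nothing is assumed about the boundary or the topology. The encoder is the Manifold Function Encoder with the volume measure replaced by $w\,dx$, where $w$ is the solution for $f=1$. It therefore costs one solve per domain and coefficient. From $O(n^d)$ Legendre moments, one linear system produces a polynomial $p$ such that $wp$ has energy error $O(n^{-1/2})$ for $f\in L^q$, $q>2$. This order is optimal among all fixed spaces of multipliers $p$ of the same dimension. For $f\in L^2$, a ReLU network of size $O(n^{3d}\log^3n)$ maps the moments to the solution with $L^2$ error $O(n^{-1}\log^3n)$. Up to logarithms, no operator network with a fixed linear trunk of dimension $n^d$ is more accurate, whatever its encoder.
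\end{abstract}

\section{Introduction}
Design, optimization and uncertainty quantification require the same partial differential equation (PDE) to be solved for many inputs. Operator learning replaces these repeated computations by one approximation of the solution mapping, as in DeepONet \cite{deeponet}, MIONet \cite{mionet} and FNO \cite{fno}. When the domain is among the inputs, it must first be turned into a vector. An approximation theorem then has to say how long this vector must be, and for which domains.

One strategy is deformation, in which every domain is pulled back to a reference domain \cite{geofno,dimon}. For families of diffeomorphic domains, Harbrecht and Schwab \cite{hs} obtain expression rates from the holomorphic dependence of the solution on the shape. The reference domain fixes the topology, and the constants depend on bounds for the diffeomorphisms.

A second strategy is extension to a surrounding box, for example by the signed distance function (SDF) \cite{gino}. The Manifold Function Encoder (MFE) of Hu, Jin and Zhang \cite{mfe} belongs to this class. It records the moments of a manifold, and of a function on it, with respect to Hausdorff measure. Its reconstruction converges super-algebraically in dual norms, and it gives universal approximation of continuous mappings on compact sets. See \cite{meno,iae} for subsequent developments. Whether the Poisson solution mapping is continuous in the topology of MFE is left open in \cite[Section 4.1]{mfe}. Without restrictions on the domains it is not, because holes of negligible volume and area can change the solution \cite{cm}. Thus these encoders accept every geometry, but they cannot be uniformly accurate on all of them.

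A third strategy lets the geometry enter through a weight. The method of Kantorovich \cite{kk} and its descendants \cite{web,phifem} seek the solution as a function vanishing on the boundary times a polynomial or a spline. Their error estimates rest on the smoothness of the quotient of the solution by the weight. On a general open set $\Omega$, a natural weight is the torsion function $w$, the solution with source $1$. Dal Maso, Garroni and Murat \cite{dg,dm} showed that $w$ characterizes the limits of Dirichlet problems, and that its smooth multiples are dense in $H^1_0(\Omega)$. These results carry no rate. Quantitative results in numerical homogenization use $d$ global solves under a Cordes-type condition \cite{oz}, periodic perforations \cite{lll}, one local solve per basis function \cite{mp}, or a number of global solves that grows with the accuracy \cite{so}.

In this work, we show that the single weight $w$ gives a sharp rate on every open subset of the cube. The difficulty is that the quotient $u/w$ has no uniform modulus of continuity: it can jump across a slit. We prove that it varies quickly only where $w$ is small, and that after a suitable smoothing of $w$ it has two derivatives in a weighted sense. To our knowledge, this gives the first expression rate for a neural operator that is uniform over all open subsets of a box.

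\textbf{Contributions.} The results concern the scalar Dirichlet problem with a Lipschitz, uniformly positive coefficient, and the encoder requires $w$. (i) We define the torsion-weighted MFE, of length $O(n^d)$, with an explicit decoder. For sources in $L^q$, $q>2$, the error is $O(n^{-1/2})$ in $H^1$ and $O(n^{-1})$ in the dual space $L^{q'}$, uniformly in the domain. For $q=2$ we lose a power of $\log n$. (ii) We realize the decoder by a ReLU network of polynomial size which tolerates polynomially small errors in the code. (iii) We prove that the energy rate is optimal among fixed spaces of multipliers, and that the $L^2$ rate is optimal up to logarithms among all networks with a fixed linear trunk.

Section \ref{sec:setup} states the problem and the obstruction for existing encoders. Section \ref{sec:mfe} introduces the new encoder and proves its convergence. Section \ref{sec:learning} contains the network approximation and the lower bounds. Section \ref{sec:further} collects some extensions, and Section \ref{sec:conclusions} concludes.

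\section{Problem Setup}\label{sec:setup}
Let $V:=[0,1]^d$ with $d\ge2$, and let $\mathcal O$ be the family of all open subsets of $(0,1)^d$. Fix $\Lambda\ge1$ and consider coefficients $k:V\to\R$ with
\begin{equation}\label{eq:k}
\Lambda^{-1}\le k\le\Lambda,\qquad \operatorname{Lip}(k)\le\Lambda.
\end{equation}
Write $L:=\nabla\cdot(k\nabla)$. For $\Omega\in\mathcal O$ and $f\in L^2(V)$, let $u=Rf\in H^1_0(\Omega)$ be the weak solution of
\begin{equation}
-Lu=f\quad\text{in }\Omega,
\end{equation}
extended by zero. The \emph{torsion function} is $w=w_\Omega:=R1$. Unless indicated otherwise, $C$ and $c$ denote positive constants depending only on $d$ and $\Lambda$, and $\norm{\cdot}_q$ is the $L^q$ norm.

We use the standard facts
\begin{equation}\label{eq:torsion}
0\le w\le C,\qquad \norm{\nabla w}_2\le C,\qquad 1+Lw\ge0 .
\end{equation}
The last one holds in the sense of distributions across $\partial\Omega$, for any positive Lipschitz extension of $k$. It follows by testing with $\chi\min(w/t,1)$, where $\chi\ge0$ is smooth, and letting $t\to0$.

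Our aim is to approximate $(\Omega,k,f)\mapsto u$ through a finite code, uniformly over $\mathcal O$. The classical example of Cioranescu and Murat shows why the usual codes do not suffice.

\begin{property}\label{prop:cm}
Let $k=1$. Suppose that $\Phi(\Omega)\in\R^N$ consists of integrals of fixed continuous functions against $dx|_\Omega$, against $\mathcal H^{d-1}|_{\partial\Omega}$, and against the SDF of $\Omega$. There is $c>0$, depending only on $d$, such that every continuous $D:\R^N\to L^2(V)$ satisfies
\[
\sup_\Omega\norm{w_\Omega-D(\Phi(\Omega))}_{L^2(\Omega)}\ge c,
\]
where the supremum is over the Lipschitz domains in $\mathcal O$.
\end{property}
\begin{proof}
Let $1/\varepsilon$ be a large integer and $a\in\{1,2\}$. Remove from $(0,1)^d$ the closed balls centered at its points of $\varepsilon\mathbb Z^d$, with radius $a\varepsilon^{d/(d-2)}$ if $d\ge3$ and $\exp(-a/\varepsilon^2)$ if $d=2$. As $\varepsilon\to0$, the total volume and area of the balls tend to zero, and the SDF tends to zero uniformly. So the codes have a limit independent of $a$. By \cite{cm}, the torsion functions converge in $L^2$ to the solution in $H^1_0((0,1)^d)$ of $-\Delta w+\mu_aw=1$, with positive constants $\mu_1\ne\mu_2$. The value of $D$ at the limiting code cannot be close to both solutions.
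\end{proof}

In this example the volume and boundary measures converge to those of the cube in total variation, which is the metric of \cite{mfe}. The Poisson solution mapping is therefore discontinuous in that metric.

\section{Torsion-Weighted Manifold Function Encoder}\label{sec:mfe}
MFE allows measures other than the Hausdorff measure \cite[Section 5.2]{mfe}. We choose $w\,dx$, without normalization. Let $\Q_n$ be the space of polynomials of degree less than $n$ in each variable. Let $\phi_1,\phi_2,\dots$ be the tensor Legendre polynomials, orthonormal on $V$ and ordered so that the first $n^d$ span $\Q_n$. Denote by $\Pi_n$ the $L^2(V)$-projection onto $\Q_n$.

\begin{definition}[torsion-weighted MFE]
The code of $(\Omega,k,f)$ is
\begin{equation}
\Phi_n(\Omega,k,f):=\left(\int_\Omega w\phi_j,\ \int_\Omega kw^2\phi_j,\ \int_\Omega fw\phi_j\right)_{1\le j\le(2n)^d}\in\R^{3(2n)^d}.
\end{equation}
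\end{definition}

For $1\le i,j\le n^d$, set
\[
\mathbf A_{ij}:=\int kw^2\nabla\phi_i\cdot\nabla\phi_j+w\phi_i\phi_j,\qquad \mathbf B_{ij}:=\int w\phi_i\phi_j,\qquad \mathbf b_i:=\int fw\phi_i .
\]
These are linear functions of the code. Fix $0<\eta\le1/n$ and define
\begin{equation}\label{eq:decoder}
p_n:=\sum_i\big[(\mathbf A+\eta I)^{-1}\mathbf b\big]_i\phi_i,\qquad R_nf:=wp_n,\qquad
\Psi_n:=\sum_i\big[\mathbf B(\mathbf A+\eta I)^{-1}\mathbf b\big]_i\phi_i .
\end{equation}
The approximation $R_nf$ uses the code and the function $w$. Its projection $\Psi_n=\Pi_nR_nf$ is a function of the code alone.

Testing $-Lw=1$ with $w\phi_i\phi_j$ gives $\mathbf A_{ij}=\int k\nabla(w\phi_i)\cdot\nabla(w\phi_j)$. Hence $p_n$ is the minimizer in
\begin{equation}\label{eq:E}
E_n(f):=\min_{p\in\Q_n}\left\{\int k|\nabla(Rf-wp)|^2+\eta\norm{p}_{L^2(V)}^2\right\}=\int f\,(R-R_n)f .
\end{equation}
In particular $R-R_n$ is symmetric and nonnegative, and $E_n^{1/2}$ is a continuous seminorm on $L^2(V)$.

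\subsection{Convergence Theory}
We first work with smooth positive weights on the torus $\T:=(\R/2\mathbb Z)^d$, and recover open sets in the limit. Until Theorem \ref{thm:main}, integrals are over $\T$, and $k\in C^\infty(\T)$ satisfies \eqref{eq:k}.

\begin{definition}[admissible weight]
A function $w\in C^\infty(\T)$ is admissible, written $w\in\K$, if $w>0$ and $\nu:=1+Lw\ge0$.
\end{definition}

The set $\K$ is convex. It is a smooth version of the set of generalized torsion functions in \cite{dg}. For $w\in\K$ and $f\in C^\infty(\T)$, let $v$ be the solution of
\begin{equation}\label{eq:v}
-\nabla\cdot(kw^2\nabla v)+wv=wf,\qquad\text{that is,}\qquad wLv+2k\nabla w\cdot\nabla v=v-f .
\end{equation}
This is the usual conjugation by the torsion function \cite{dg,adfjm}: the product $u:=wv$ satisfies
\begin{equation}\label{eq:u}
-Lu+\nu v=f .
\end{equation}
We write
\begin{equation}\label{eq:norm}
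\norm{p}_w^2:=\int kw^2|\nabla p|^2+wp^2=\int k|\nabla(wp)|^2+\nu wp^2,
\end{equation}
where the second form follows by integration by parts, and
\begin{equation}\label{eq:Q}
Q(w):=\max_{p\in H^1(\T)}\left\{2\int wfp-\norm{p}_w^2\right\}=\int wfv=\norm{v}_w^2 .
\end{equation}
In Properties \ref{prop:energy}--\ref{prop:approx} we assume
\begin{equation}\label{eq:f}
0\le f\le1,\qquad 0<m:=\int f\le1 .
\end{equation}
Then $0\le v\le1$ by the maximum principle.

\begin{property}[integral estimates]\label{prop:energy}
For every $w\in\K$ and $h>0$,
\begin{equation}\label{eq:energy}
\int\nu v=m,\qquad \int w|\nabla v|^2+v^2\le Cm,\qquad \int_{\{w>h\}}v\,\frac{|\nabla w|^2}{w^2}\le\frac{Cm}{h}.
\end{equation}
\end{property}
\begin{proof}
The first statement is the integral of \eqref{eq:u}. From \eqref{eq:v} we compute
\[
L(wv^2)=2kw|\nabla v|^2+(v-f)^2+\nu v^2-f^2 .
\]
Integrating and using $\int f^2\le m$ gives the second.

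For the third, test \eqref{eq:u} with $\Theta(w)$, where $\Theta(t):=t/(t+h)$. Since $1\ge\Theta(t)\ge t\Theta'(t)\ge0$,
\[
m\ge\int f\Theta(w)=\int v\Big[-kw\Theta''(w)|\nabla w|^2+w\Theta'(w)(1-\nu)+\nu\Theta(w)\Big]\ge\int\frac{2hkvw|\nabla w|^2}{(w+h)^3}.
\]
Finally, $w/(w+h)^3\ge1/(8w^2)$ where $w>h$.
\end{proof}

The next estimate replaces the boundary Harnack principle, which fails on general open sets. It is a pointwise relative of the monotonicity formulas of Alt, Caffarelli and Friedman \cite{acf} and of Caffarelli, Jerison and Kenig \cite{cjk}. We prove it directly by doubling the variables, in the manner of Ishii and Lions \cite{il}.

\begin{property}[two-point estimate]\label{prop:two}
If $w\in\K$ and $w\le M$, then
\[
w(x)w(y)\,|v(x)-v(y)|^2\le CM\,(v(x)+v(y))\,|x-y|^2\qquad\text{for all }x,y.
\]
In particular,
\begin{equation}\label{eq:grad}
w^2|\nabla v|^2\le CMv .
\end{equation}
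\end{property}
\begin{proof}
We regard all functions as periodic on $\R^d$. Fix $\lambda>0$ and put
\[
a:=w(v-\lambda)_+,\qquad b:=w(\lambda-v)_+/\lambda .
\]
Then $0\le a,b\le M$ and $ab=0$. By \eqref{eq:u}, $L(w(v-\lambda))=\nu(v-\lambda)+\lambda-f$. Hence $La\ge-1$ on $\{a>0\}$ and $Lb\ge-1$ on $\{b>0\}$. We claim that
\begin{equation}\label{eq:ab}
a(x)b(y)\le CM|x-y|^2 .
\end{equation}
For $v(x)>v(y)$, the choice $\lambda=(v(x)+v(y))/2$ in \eqref{eq:ab} gives the property.

Set $A:=a+a^2/M$ and $B:=b+b^2/M$. On $\{a>0\}$ we have $|\nabla A|\le3|\nabla a|$, and so
\begin{equation}\label{eq:LA}
\frac{LA}{kA}\ge-\frac{3\Lambda}{A}+\frac{2A}{9M}|\nabla\log A|^2 .
\end{equation}
The same holds for $B$ on $\{b>0\}$. For $\varepsilon>0$ let $\omega(r):=\varepsilon+\Lambda^{-2}(1-e^{-\Lambda^2r})$, and consider
\[
S:=\sup_{x,y}\frac{A(x)B(y)}{\omega(|x-y|)^2}.
\]
By periodicity and the monotonicity of $\omega$, the supremum is attained at a pair with $r:=|x-y|\le\sqrt d$. Suppose $S>0$. Then $A(x),B(y)>0$, and $r>0$ because $ab=0$. The first-order conditions give
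\[
|\nabla\log A(x)|=|\nabla\log B(y)|=\tau:=2\omega'(r)/\omega(r).
\]
Let $\theta:=(x-y)/r$. Take second variations along $(x+t\zeta,y+t\zeta)$, for $\zeta$ in an orthonormal basis of $\theta^\perp$, and along $(x+t\theta,y-t\theta)$. Their sum is
\[
\Delta\log A(x)+\Delta\log B(y)\le8(\log\omega)''=8\omega''/\omega-2\tau^2 .
\]
Since $|\nabla\log k|\le\Lambda^2$ and $\omega''=-\Lambda^2\omega'$, it follows that
\[
\frac{LA}{kA}(x)+\frac{LB}{kB}(y)\le\frac{8\omega''}{\omega}+2\Lambda^2\tau\le0 .
\]
Together with \eqref{eq:LA}, this gives
\[
(A(x)+B(y))\left(\frac{2\tau^2}{9M}-\frac{3\Lambda}{A(x)B(y)}\right)\le0 .
\]
Thus $4S\omega'(r)^2=A(x)B(y)\tau^2\le27\Lambda M/2$. As $\omega'(r)\ge e^{-\Lambda^2\sqrt d}$, we obtain $S\le CM$. Now use $a\le A$, $b\le B$ and $\omega(r)\le\varepsilon+r$, and let $\varepsilon\to0$.
\end{proof}

We next smooth the weight at a scale $h$. The new weight must be admissible and lie above the old one. It must also grow subexponentially, since polynomial approximation is not local.

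\begin{property}[smoothing]\label{prop:smooth}
Let $w\in\K$, $w\le M$ and $0<h\le1$. There is $W\in\K$ with $w\le W\le M+6$ and
\begin{equation}\label{eq:tempered}
|\nabla W|\le CW/h,\qquad W(x+hz)\le Ce^{C\sqrt{|z|}}\,W(x)\quad(x,z\in\R^d).
\end{equation}
Moreover, $\delta:=W-w$ and $\nu_W:=1+LW$ satisfy, for every integer $J\ge1$,
\begin{equation}\label{eq:delta}
\int\delta\le Ch^2,\qquad \int(\delta-J^2h^2\nu_W)_+\le Ch^2J^22^{-J}.
\end{equation}
\end{property}
\begin{proof}
For $r>0$ define
\[
w^r:=(1-r^2L)^{-1}w+r^2,\qquad \nu^r:=1+Lw^r=(1-r^2L)^{-1}\nu\ge0 .
\]
Then
\[
w^r-w=r^2\nu^r,\qquad r^2\le w^r\le M+r^2,\qquad \int\nu^r=2^d .
\]
The derivative of $w^r$ with respect to $r^2$ is $(1-r^2L)^{-1}\nu^r\ge0$, so $w^r$ increases with $r$. Also $-1\le Lw^r\le\nu^r\le w^r/r^2$, whence $|Lw^r|\le w^r/r^2$. The Harnack inequality and the interior gradient estimate \cite{gt}, on balls of radius $\min(r,1)$, give
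\begin{equation}\label{eq:harnack}
|\nabla\log w^r|\le C(1+1/r).
\end{equation}

Put $W:=\sum_{j\ge1}2^{-j}w^{jh}$. The series converges smoothly, because each derivative of $w^r-r^2$ is bounded uniformly in $r$. We have
\[
\nu_W=\sum_{j\ge1}2^{-j}\nu^{jh},\qquad \delta=h^2\sum_{j\ge1}2^{-j}j^2\nu^{jh},\qquad\sum_{j\ge1}2^{-j}j^2=6 .
\]
This proves $W\in\K$, the bounds $w\le W\le M+6$, and \eqref{eq:delta}. The gradient bound follows from \eqref{eq:harnack}.

For integers $i,j\ge1$, monotonicity and \eqref{eq:harnack}, integrated along a shortest path in $\T$, yield
\[
w^{jh}(x+hz)\le w^{(i+j)h}(x+hz)\le e^{C+C|z|/i}\,w^{(i+j)h}(x).
\]
Hence $W(x+hz)\le2^ie^{C+C|z|/i}W(x)$. Take $i=1+\lfloor\sqrt{|z|}\rfloor$.
\end{proof}

These three properties give the central approximation estimate.

\begin{property}[band-limited approximation]\label{prop:approx}
Let $w\in\K$, $w\le M$ and $0<h\le1$. There is a real trigonometric polynomial $p$ on $\T$, with frequencies $|\xi|_\infty\le1/h$, such that
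\begin{equation}\label{eq:approx}
\norm{v-p}_w^2\le Chm\log^2(2/m),\qquad\norm{p}_2^2\le Cm .
\end{equation}
Here $C$ may also depend on $M$.
\end{property}
\begin{proof}
We proceed in three steps. Let $W$ and $\delta$ be as in Property \ref{prop:smooth}.

1. We compare the solutions for $w$ and $W$ along the segment $w_s:=w+s\delta\in\K$, $0\le s\le1$. Let $v_s$ solve \eqref{eq:v} with the weight $w_s$, so that $v_0=v$. Put
\[
\alpha(s):=\int\delta v_s,\qquad J:=\lceil\log_2(2/m)\rceil .
\]
Since $1+Lw_s\ge s\nu_W$, the first statement of \eqref{eq:energy} gives $\int\nu_Wv_s\le m/s$. With \eqref{eq:delta} and $v_s\le1$, we find
\begin{equation}\label{eq:alpha}
\alpha(s)\le Ch^2\min\{1,J^2m/s\}.
\end{equation}
Differentiating \eqref{eq:Q} gives
\[
-\frac{d}{ds}Q(w_s)=\int\delta\big(2kw_s|\nabla v_s|^2+v_s^2-2fv_s\big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:energy}, \eqref{eq:grad} and $\delta\le w_s/s$,
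\[
\int\delta w_s|\nabla v_s|^2\le C\left(m\int\delta^2w_s|\nabla v_s|^2\right)^{1/2}\le C\left(m\int\frac{\delta^2v_s}{w_s}\right)^{1/2}\le C\left(\frac{m\alpha(s)}{s}\right)^{1/2}.
\]
Since $\delta\le C$, the Cauchy--Schwarz inequality also bounds $\int\delta v_s^2$ and $\int\delta fv_s$ by $C(m\alpha(s))^{1/2}$. We use the first bound in \eqref{eq:alpha} for $s<m$ and the second for $s>m$:
\[
Q(w)-Q(W)\le Ch\int_0^m\sqrt{m/s}\,ds+CJhm\int_m^1\frac{ds}{s}\le CJ^2hm .
\]
As $w\le W$, we have $\norm{v_1}_w^2\le\norm{v_1}_W^2=Q(W)$. Therefore
\begin{equation}\label{eq:step1}
\norm{v-v_1}_w^2=Q(w)-2\int wfv_1+\norm{v_1}_w^2\le Q(w)-Q(W)+2\int\delta fv_1\le CJ^2hm .
\end{equation}

2. We bound the second derivatives of $v_1$. On $\{W\le h\}$, \eqref{eq:tempered} gives $|\nabla W|^2\le CW/h$. On $\{W>h\}$ we use $|\nabla v_1|^2\le Cv_1/W^2$, which is \eqref{eq:grad}. The last two estimates in \eqref{eq:energy}, applied to $W$, then show that
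\[
\int|\nabla W|^2|\nabla v_1|^2\le Cm/h .
\]
The field $F:=W\nabla v_1$ satisfies, by \eqref{eq:v},
\[
\nabla\cdot F=\frac{v_1-f}{k}-(\nabla W+W\nabla\log k)\cdot\nabla v_1,\qquad
\partial_iF_j-\partial_jF_i=\partial_iW\partial_jv_1-\partial_jW\partial_iv_1 .
\]
On the torus, $\norm{\nabla F}_2^2=\norm{\nabla\cdot F}_2^2+\sum_{i<j}\norm{\partial_iF_j-\partial_jF_i}_2^2$. Since $W\partial_i\partial_jv_1=\partial_iF_j-\partial_iW\partial_jv_1$, we conclude that
\begin{equation}\label{eq:step2}
\int W^2|\nabla^2v_1|^2\le Cm/h .
\end{equation}

3. Fix a real even function $\psi$ on $\R^d$ with integral $1$, whose Fourier transform is a bump of Gevrey order $3/2$ supported in $[-1,1]^d$. Then $|\psi(z)|\le Ce^{-c|z|^{2/3}}$. Define
\[
p(x):=\int_{\R^d}\psi(z)v_1(x+hz)\,dz .
\]
This function has the required frequencies, and $\norm{p}_2^2\le C\norm{v_1}_2^2\le Cm$. For smooth $g$ and $\beta\in\{1/2,1\}$, \eqref{eq:tempered} implies
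\[
\norm{W^\beta(g(\cdot+hz)-g)}_2\le Ch|z|e^{C\sqrt{|z|}}\norm{W^\beta\nabla g}_2 .
\]
Apply this with $(g,\beta)=(v_1,1/2)$ and $(\partial_iv_1,1)$, and integrate against $|\psi|$. By \eqref{eq:step2} and \eqref{eq:energy},
\[
\norm{v_1-p}_w^2\le\norm{v_1-p}_W^2\le Ch^2\int W^2|\nabla^2v_1|^2+W|\nabla v_1|^2\le Chm .
\]
Combining this with \eqref{eq:step1} proves \eqref{eq:approx}.
\end{proof}

We now return to open sets.

\begin{theorem}[uniform convergence rate]\label{thm:main}
Let $\Omega\in\mathcal O$ be arbitrary, let $k$ satisfy \eqref{eq:k}, and let $n\ge2$ and $0<\eta\le1/n$. For $2<q\le\infty$ and $1/q+1/q'=1$,
\begin{equation}\label{eq:mainq}
\norm{\nabla(Rf-R_nf)}_2\le\frac{C_q}{\sqrt n}\norm{f}_q,\qquad \norm{Rf-R_nf}_{q'}\le\frac{C_q}{n}\norm{f}_q,
\end{equation}
where $C_q$ depends only on $d$, $\Lambda$ and $q$. For $q=2$,
\begin{equation}\label{eq:main2}
\norm{\nabla(Rf-R_nf)}_2\le C\frac{\log^{3/2}n}{\sqrt n}\norm{f}_2,\qquad \norm{Rf-R_nf}_2\le C\frac{\log^3n}{n}\norm{f}_2 .
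\end{equation}
\end{theorem}
\begin{proof}
The proof has four steps. Extend $k$ to $\T$ by even reflection, and extend $w$ and $f$ by zero.

1. Suppose that $f$ satisfies \eqref{eq:f}, and let $u=Rf$ and $0<h\le1$. We claim that there is a trigonometric polynomial $p$, with frequencies $|\xi|_\infty\le1/h$, such that
\begin{equation}\label{eq:open}
\norm{\nabla(u-wp)}_2^2\le Chm\log^2(2/m),\qquad\norm{p}_2^2\le Cm .
\end{equation}
The polynomials in question lie in a bounded subset of a finite-dimensional space. By lower semicontinuity, the claim is therefore preserved under weak $H^1$ limits of $(u,w)$ with $m$ fixed. Mollifying $k$ and $f$ on $\T$ preserves \eqref{eq:k}, \eqref{eq:f} and $m$, and the corresponding $u$ and $w$ converge in $H^1$. So we may assume that $k$ and $f$ are smooth on $\T$.

By \eqref{eq:torsion}, $\nu:=1+Lw$ is a nonnegative measure on $\T$, and it vanishes in $\Omega$. For $0<\varepsilon\le1$, the weights $w_\varepsilon:=e^{\varepsilon L}w+\varepsilon$ belong to $\K$, with $\nu_\varepsilon=e^{\varepsilon L}\nu$. They are bounded by $C$ and converge to $w$ in $H^1$. Let $v_\varepsilon$ solve \eqref{eq:v} with the weight $w_\varepsilon$, and put $u_\varepsilon:=w_\varepsilon v_\varepsilon$. Then $0\le u_\varepsilon\le w_\varepsilon$, and $u_\varepsilon$ is bounded in $H^1$ by \eqref{eq:norm} and \eqref{eq:Q}.

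Any weak limit $\bar u$ satisfies $0\le\bar u\le w$, and hence belongs to $H^1_0(\Omega)$. For $\chi\in C_c^\infty(\Omega)$,
\[
\left|\int\chi\nu_\varepsilon v_\varepsilon\right|\le\int|\chi|\nu_\varepsilon\longrightarrow\int|\chi|\,d\nu=0 .
\]
Passing to the limit in \eqref{eq:u} gives $\bar u=u$. Property \ref{prop:approx} and \eqref{eq:norm} give \eqref{eq:open} for $(u_\varepsilon,w_\varepsilon)$, and the claim follows.

2. For $n\ge8$ take $h=8/n$. In $p$, replace each factor $e^{\mathrm i\xi_jx_j}$ by its Taylor polynomial of degree $n-1$. On $[0,1]$ the remainder is at most $(n/8)^n/n!\le(e/8)^n$, and its derivative is at most $n(e/8)^n$. There are at most $Cn^d$ frequencies, so we obtain $\tilde p\in\Q_n$ with
\[
\norm{p-\tilde p}_{C^1(V)}\le C2^{-n}\sqrt m .
\]
Inserting $\tilde p$ in \eqref{eq:E}, and using \eqref{eq:torsion} and $\eta\le1/n$, we get
\begin{equation}\label{eq:restricted}
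E_n(f)\le\frac{C}{n}\,m\log^2(2/m)\qquad\text{whenever }0\le f\le1,\quad m=\int f>0.
\end{equation}
For $n<8$ this follows by taking $p=0$, since $\int fu\le Cm$.

3. We remove the bound on $f$. Since $E_n^{1/2}$ is a seminorm, it suffices to treat $f\ge0$ with $\norm{f}_q=1$ and $2\le q<\infty$. Write $f=\sum_{i\ge0}f_i$, where $f_0:=f1_{\{f\le1\}}$ and $f_i:=f1_{\{2^{i-1}<f\le2^i\}}$ for $i\ge1$. The numbers $m_i:=2^{-i}\int f_i$ satisfy $\sum_i2^{iq}m_i\le1+2^q$.

For $0<m\le1$, distinguishing $m\ge16^{-i}$ from $m<16^{-i}$ gives
\[
\sqrt m\log(2/m)\le C(i+1)(\sqrt m+4^{-i}).
\]
Hence \eqref{eq:restricted}, applied to $2^{-i}f_i$, yields
\[
E_n(f_i)^{1/2}\le Cn^{-1/2}(i+1)\big(2^i\sqrt{m_i}+2^{-i}\big).
\]
If $q>2$ the series converges, and $E_n(f)\le C_q/n$.

If $q=2$, the terms with $i\le I$ contribute at most $Cn^{-1/2}I^{3/2}$, by the Cauchy--Schwarz inequality. For the remainder $g:=f1_{\{f>2^I\}}$, take $p=0$ in \eqref{eq:E}. With $\sigma:=2(d+1)/(d+3)<2$, the Sobolev inequality gives
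\[
E_n(g)\le\int gRg\le C\norm{g}_\sigma^2\le C2^{-2I(2-\sigma)/\sigma}.
\]
Choosing $I=\lceil C\log n\rceil$, we obtain $E_n(f)\le Cn^{-1}\log^3n$.

4. The gradient estimates follow from \eqref{eq:E}. As $R-R_n$ is symmetric and nonnegative,
\[
\left|\int g\,(R-R_n)f\right|\le E_n(f)^{1/2}E_n(g)^{1/2}.
\]
Taking the supremum over $\norm{g}_q\le1$ gives the other two estimates.
\end{proof}

\begin{corollary}[decoding from the code alone]\label{cor:code}
Under the assumptions of Theorem \ref{thm:main},
\[
\norm{Rf-\Psi_n}_{L^2(V)}\le Cn^{-1}\log^3n\,\norm{f}_2 .
\]
\end{corollary}
\begin{proof}
We have $\norm{Rf-\Pi_nRf}_2\le Cn^{-1}\norm{Rf}_{H^1}\le Cn^{-1}\norm{f}_2$ by \cite{cq}. Now use \eqref{eq:main2} and $\Psi_n=\Pi_nR_nf$.
\end{proof}

\begin{remark}
The constants involve no feature size, number of components, or regularity of $\partial\Omega$. Slits, cusps, fractal boundaries and holes far smaller than $1/n$ are all allowed. The functions $Rf$ themselves have no uniform regularity beyond $H^1$: the family in Property \ref{prop:cm} is not precompact in $H^1$ \cite{cm}.
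\end{remark}

\section{Torsion-Weighted MFE for Operator Learning}\label{sec:learning}
The decoder \eqref{eq:decoder} is a rational function of the code, and it is polynomially conditioned. It can therefore be realized by a branch network, with the Legendre polynomials as trunk. The emulation of the matrix inverse follows Kutyniok, Petersen, Raslan and Schneider \cite{kprs}.

\begin{theorem}[expression rate]\label{thm:network}
There is $\gamma=\gamma(d,\Lambda)$ with the following property. For each $n\ge2$ there is a ReLU network $\mathcal N_n:\R^{3(2n)^d}\to\R^{n^d}$, with at most $Cn^{3d}\log^3n$ nonzero weights, such that
\[
\Big\lVert Rf-\sum_{j=1}^{n^d}\mathcal N_n(z)_j\,\phi_j\Big\rVert_{L^2(V)}\le C\frac{\log^3n}{n}
\]
for all $\Omega\in\mathcal O$, all $k$ satisfying \eqref{eq:k}, all $\norm{f}_2\le1$, and all $z$ with $|z-\Phi_n(\Omega,k,f)|\le n^{-\gamma}$.
\end{theorem}
\begin{proof}
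Take $\eta=1/n$. For an exact code, $\norm{\mathbf B}+|\mathbf b|\le C$. By the inverse inequality $\norm{\nabla p}_2\le Cn^2\norm{p}_2$ on $\Q_n$ \cite{cq}, the spectrum of $\mathbf A+\eta I$ lies in $[1/n,Cn^4]$.

The linear map $z\mapsto(\mathbf A,\mathbf B,\mathbf b)$ has $O(n^{3d})$ coefficients and norm at most $n^C$, and it produces symmetric matrices. For large $\gamma$, the permitted perturbation therefore keeps the spectrum in $[1/(2n),\kappa]$, with $\kappa=Cn^4$. It changes $\mathbf B(\mathbf A+\eta I)^{-1}\mathbf b$ by at most $1/n$.

Put $\mathbf G:=I-(\mathbf A+\eta I)/\kappa$. Then $\norm{\mathbf G}\le1-cn^{-5}$ and
\[
(\mathbf A+\eta I)^{-1}=\kappa^{-1}\prod_{j\ge0}\big(I+\mathbf G^{2^j}\big).
\]
Keeping $O(\log n)$ factors changes the output by at most $1/n$. The truncated expression requires $O(\log n)$ matrix products, each with at most $n^{3d}$ scalar multiplications. All intermediate matrices have norm at most $n^C$, so each product amplifies errors by at most $n^C$. It thus suffices to perform the scalar multiplications with accuracy $\exp(-C\log^2n)$. By \cite[Proposition 3]{yarotsky}, each of them takes a ReLU network of size $O(\log^2n)$. Corollary \ref{cor:code} completes the proof.
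\end{proof}

Thus accuracy $\varepsilon$ on all of $\mathcal O$ is achieved with $\varepsilon^{-3d}$ weights, up to logarithmic factors.

\subsection{Optimality of the Rates}
We compare with two classes of methods. In the first, the solution is approximated by $wp$, with $p$ in any fixed space. In the second, the prediction lies in any fixed space, as it does in DeepONet and MIONet when the trunk does not depend on the geometry. In both classes the encoder and the branch network are unrestricted.

We use the density theorem of Dal Maso and Mosco \cite{dmosco} in the following form. For every bounded $\mu\ge0$, there are $\Omega_j\in\mathcal O$ whose torsion functions for $k=1$ converge in $L^2$ to the solution in $H^1_0((0,1)^d)$ of $-\Delta g+\mu g=1$.

\begin{theorem}[lower bounds]\label{thm:lower}
Let $k=1$ and $N\ge2$. There is $c>0$, depending only on $d$, such that the following hold.

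(i) For every subspace $\mathcal T\subset C^1(V)$ of dimension at most $N$, there are $\Omega\in\mathcal O$ and $0\le f\le1$ with
\[
\inf_{p\in\mathcal T}\norm{\nabla(Rf-w_\Omega p)}_2\ge cN^{-1/(2d)}.
\]

(ii) For every subspace $\mathcal T\subset L^2(V)$ of dimension at most $N$, there is $\Omega\in\mathcal O$ with
\[
\inf_{p\in\mathcal T}\norm{w_\Omega-p}_{L^2(\Omega)}\ge c\frac{N^{-1/d}}{\log N}.
\]
\end{theorem}
\begin{proof}
Let $r\ge2$ be the least integer with $(2r)^d\ge2N$, and put $h:=1/(4r)$, so that $h\asymp N^{-1/d}$. Tile $V_0:=[1/4,3/4]^d$ by $(2r)^d$ closed cubes $P$ of side $h$. Let $P'$ be the concentric cube of side $h/2$.

1. We begin with an averaging argument. Let $\{\chi_P\}$ be orthonormal vectors in a Hilbert space, indexed by the cubes, and let $\mathcal S$ be a subspace of dimension at most $N$. Split the cubes into $G$ groups. Suppose that every signed sum $\sum\pm\chi_P$ over one group lies within $\rho$ of $\mathcal S$. Averaging the squared distance over the signs and summing over the groups gives
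\begin{equation}\label{eq:average}
G\rho^2\ge\sum_P\dist(\chi_P,\mathcal S)^2\ge(2r)^d-N\ge ch^{-d}.
\end{equation}

2. For (i), the groups are the $2r$ horizontal layers. Given a subset $S$ of the cubes in the layer $t\le x_d\le t+h$, put
\[
K:=\{x\in V:x_d\le t\}\cup\bigcup_{P\in S}P,\qquad\Omega:=(0,1)^d\setminus\partial K,\qquad f:=1_K .
\]
Then $Rf=w1_K$. We claim that $w\ge c(|x_d-t|+h)$ on $Z:=\bigcup_PP'$.

Above and below the layer, this follows by comparison with the first Dirichlet eigenfunctions of the two boxes there. The same comparison gives $w\ge ch$ on the concentric half of each cube directly above or below a cube $P$ of the layer. Join $P$ to the cube below it if $P\in S$, and to the cube above it otherwise. The interior of this double cube lies in $\Omega$, and $w$ is nonnegative and superharmonic there. The maximum principle gives $w\ge ch$ on $P'$, which proves the claim.

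Every vertical line through $V$ meets $\partial K$ at height $t$ or $t+h$. The one-dimensional Hardy inequality therefore gives, for $p\in\mathcal T$,
\[
\norm{\nabla(Rf-wp)}_2^2\ge\frac14\int\frac{w^2(1_K-p)^2}{(|x_d-t|+h)^2}\ge c\norm{1_K-p}_{L^2(Z)}^2 .
\]
Suppose that the infimum in (i) is always at most $\varepsilon$. Subtract the approximations for $S$ and for its complement in the layer. Then Step 1 applies in $L^2(Z)$, with $\chi_P=|P'|^{-1/2}1_{P'}$ and $\rho=C\varepsilon h^{-d/2}$. Since $G\le1/h$, \eqref{eq:average} gives $\varepsilon^2\ge ch$.

3. For (ii), a group consists of the cubes with the same position in $(x_1,x_2)$, so $G\le h^{-2}$. Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $0\le\beta\le1$, and let $\beta_P$ be its rescaled copy in $P$. Let $R_V$ be the solution operator of the whole cube, and $w_V:=R_V1$. For a subset $S$ of a group, define
\[
g_S:=w_V-\frac{c_0}{h^2\log(1/h)}R_V\sum_{P\in S}\beta_P .
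\]
Comparison with the planar potential of a square of side $h$ gives $R_V\sum_S\beta_P\le Ch^2\log(1/h)$. This function is harmonic outside $V_0$, and $w_V\ge c$ on $V_0$. By the maximum principle, $g_S\ge w_V/2$ if $c_0$ is small. Hence $g_S$ solves $-\Delta g+\mu g=1$ with $\mu:=(1+\Delta g_S)/g_S$, which is bounded and nonnegative.

By the density theorem, $w_{\Omega_j}\to g_S$ in $L^2$ for some $\Omega_j\in\mathcal O$. As $g_S>0$ in the open cube, $|V\setminus\Omega_j|\to0$. So the $L^2(\Omega_j)$ norms converge to the $L^2(V)$ norm, uniformly on the unit ball of $\mathcal T$. If the infimum in (ii) is always at most $\varepsilon$, it follows that $\dist_{L^2(V)}(g_S,\mathcal T)\le\varepsilon$.

The functions $\chi_P:=\Delta\beta_P/\norm{\Delta\beta_P}_2$ are orthonormal. The projection of $R_V\beta_P$ onto their span is $-c_1h^{d/2+2}\chi_P$, with $c_1>0$ depending only on $\beta$. Subtract the functions $g_S$ for complementary subsets of a group, and project onto this span. Step 1 then applies to the projection of $\mathcal T$, with $\rho=C\varepsilon h^{-d/2}\log(1/h)$. Now \eqref{eq:average} gives $\varepsilon\ge ch/\log(1/h)$.
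\end{proof}

\begin{remark}
With $N=n^d$, part (i) matches the energy estimate in \eqref{eq:mainq}. For $\mathcal T=\Q_n$, the same example satisfies $\norm{Rf-R_nf}_1\ge E_n(f)\ge c/n$, so the second estimate in \eqref{eq:mainq} is also sharp for our decoder. Part (ii) matches Theorem \ref{thm:network} up to logarithms. Neither part applies to general trunks that depend on the geometry, such as those of \cite{mp}.
\end{remark}

\section{Further Developments}\label{sec:further}

\subsection{Boundary Data}
Suppose that the boundary values are those of $g\in W^{2,q}(V)$, in the sense that $u-g\in H^1_0(\Omega)$. Then $u=g+R(f+Lg)$ and $\norm{Lg}_q\le C\norm{g}_{W^{2,q}}$. Theorem \ref{thm:main} applies with the source $f+Lg$ and the same $w$. This covers the inputs $(\Omega,k,f,g)$ of the Poisson example in \cite{mfe}, for coefficients satisfying \eqref{eq:k} and boundary data of this regularity.

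\subsection{Smooth Domains}
The same encoder retains the classical accuracy of the Kantorovich method. If $\partial\Omega$, $k$ and $f$ are $C^\infty$, then $Rf/w\in C^\infty(\overline\Omega)$, by boundary regularity and the Hopf lemma. Extend this quotient smoothly to $V$ and approximate it by polynomials in $C^1(V)$. With $\eta=2^{-n}$, \eqref{eq:E} shows that $R_nf$ converges super-algebraically in $H^1$. Here the constants depend on the data.

\subsection{Point Clouds}
For $k=1$ the code can be sampled without a mesh. Let $X$ be uniform in $V$. Let $T$ and $T'$ be the exit times from $\Omega$ of two Brownian motions started at $X$, independent given $X$ and with generator $\Delta$. Since $\mathbb E[T\mid X]=w(X)$, the variables
\[
T\phi_j(X),\qquad TT'\phi_j(X),\qquad Tf(X)\phi_j(X)
\]
are unbiased estimators of the code. The exit times are dominated by those from the cube, and $\norm{\phi_j}_\infty^2\le Cn^d$. For $\norm{f}_2\le1$, the average of $S$ independent samples therefore has mean squared error at most $Cn^{2d}/S$. Hence $S=\lceil Cn^{2d+2\gamma+1}\rceil$ samples meet the tolerance of Theorem \ref{thm:network} with probability at least $1-1/n$, for every $\Omega\in\mathcal O$. We count exact samples here, and do not analyze the cost of simulating them. Exit samples have also been used to train neural operators in \cite{nhmo}.

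\section{Conclusions}\label{sec:conclusions}
Weighting MFE by the torsion function gives an encoder for the scalar Dirichlet problem, with Lipschitz and uniformly positive coefficient, whose accuracy is uniform over all open subsets of the cube. One solve per domain and coefficient serves all sources. The energy rate $n^{-1/2}$ for sources in $L^q$, $q>2$, is optimal among fixed spaces of multipliers. The $L^2$ rate is optimal up to logarithms among fixed linear trunks, and a network of polynomial size attains it.

Several questions remain. We do not know whether the logarithms in \eqref{eq:main2} are necessary. Theorem \ref{thm:network} constructs a network and says nothing about training. Finally, Property \ref{prop:two} relies on the maximum principle, so systems such as elasticity will need a different argument.

\end{document}
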